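# Dark-state memories of quantum generalized Potts-Hopfield neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The open quantum Potts-Hopfield network of Fiorelli, Lesanovsky and Müller has stationary solutions whose overlap with a pattern is negative. These have been regarded as storing nothing. We ask what they are as quantum states, keeping the Hebbian couplings, normalized thermal rates and transverse field of that model. Consider three-level neurons, a fixed number $p\ge2$ of patterns, any nonzero field and a sufficiently low temperature $T$. We prove that no stable stationary solution of the exact mean-field equations has an overlap appreciably above $(1+3^{2-p})/4$. In contrast, every strict attractor of the classical network yields a stable, almost pure *negative*, in which each neuron is trapped in a dark superposition of the two letters that the attractor does not use. We then treat the full Lindblad equation of $N$ neurons, at small $T\ge N^{-1/3}$ and with up to $cT^2N$ random patterns. With high probability, the negative of every pattern is recovered, up to a small defect density, from arbitrary damage to a small constant fraction of the neurons. It is then held for a stretched-exponential time. For $T=1/(8\ln N)$ the $N$-body pure state itself is retrieved with fidelity tending to one.

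## I. Introduction

Attractor neural networks store information in the long-time states of a many-body dynamics. In the Hopfield model [1], a simple learning rule turns an extensive number of random spin configurations into attractors, as established both by statistical mechanics [2] and by rigorous estimates [3]. The construction extends to neurons with $q$ levels, giving the Potts-Hopfield network [4–6].

Rotondo et al. [7] embedded the Hopfield dynamics in a Lindblad equation and added a transverse field. Fiorelli, Lesanovsky and Müller [8] did so for the Potts-Hopfield network, and found retrieval, paramagnetic and limit cycle phases within an approximate closure of the equations of motion. Later work justified mean-field theory for such systems and described its fluctuations, for a fixed number of patterns and fixed times [9,10]. Two-level networks have also been studied through a Gardner-type calculation [11], by simulation [12] and with higher-order couplings [13]. The memories in these works are classical configurations.

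Storing non-classical patterns was left as an open direction in Ref. [8]. It can be achieved with channels constructed from the target states [14,15]. Among Hamiltonian models, quantum effects have been reported to stabilize patterns of vector spins [16], and the energetic stability of entangled memories has been analyzed [17].

In this work we show that the network of Ref. [8] already stores non-classical patterns. Besides the retrieval solutions, its phase diagram contains solutions with negative overlap. Potts neurons have no spin-flip symmetry, so these are not mirror images of the patterns, and they were set aside as not representing storage. What do they store, and which of the two kinds of solution survives when several patterns compete?

For $q=3$, an arbitrarily weak field reverses the classical answer once the temperature is low enough. Accurate stationary retrieval becomes unstable (Theorem 1, which also gives a bound for every $q\ge3$). The negative solutions become stable and almost pure, and correspond one-to-one to the strict classical attractors (Theorem 2). These two statements concern a fixed number of patterns in the thermodynamic limit. Theorem 3 shows, without a mean-field limit, that the negatives work as an associative memory at a small extensive load.

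The single-neuron mechanism is coherent population trapping [18], also familiar from dissipative state preparation [19] and from transport on symmetric graphs with a sink [20]. Here the other neurons select the trap, through the Hebbian couplings.

## II. Classical Potts-Hopfield network

We first recall the classical model. Each of $N$ neurons carries a letter $\sigma_i\in\mathbb Z_q$, with $q\ge3$. The patterns $\xi^1,\dots,\xi^p$ have independent uniform letters. With $u_{kl}=q\delta_{kl}-1$, the energy and the overlaps are

$$
E=-\frac1{2N}\sum_\mu\sum_{i\ne j}u_{\xi_i^\mu\sigma_i}u_{\xi_j^\mu\sigma_j},\qquad
m^\mu=\frac1{N(q-1)}\sum_j u_{\xi_j^\mu\sigma_j}.
$$

At inverse temperature $\beta=1/T$, neuron $i$ experiences the fields

$$
x^i_k=\frac{\beta}{2N}\sum_\mu\sum_{j\ne i}u_{\xi_i^\mu k}\,u_{\xi_j^\mu\sigma_j}. \tag{1}
$$

It jumps from $k$ to $l=k\pm1$ with rate $w_{kl}(x^i)$, where

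$$
w_{kl}(x)=\frac{e^{x_l-x_k}}{Z(x)},\qquad Z(x)=\sum_k\sum_{l=k\pm1}e^{x_l-x_k}. \tag{2}
$$

These are the rates of Ref. [8], with $\gamma=1$ and the temperature convention of its Appendix B. They satisfy detailed balance for $e^{-\beta E}$ and depend only on differences of fields. We write $O_k=\sum_l w_{kl}$ and $I_k=\sum_l w_{lk}$, so that $\sum_kO_k=1$.

At low temperature and fixed $p$, each pattern is retrieved with overlap close to one. For $q=3$ there are also solutions with negative overlap, which are unstable at $T=0$ when $p>1$ [5,6,8].

To describe general attractors, assign neuron $i$ to the *class* $a=(\xi_i^1,\dots,\xi_i^p)\in\mathbb Z_q^p$. A class is *unanimous* if all its entries agree. As $N\to\infty$ each class has weight $q^{-p}$. Up to a shift independent of $k$, its fields become

$$
x_k(a)=\tfrac12\beta q(q-1)\,h_k(a,m),\qquad h_k(a,m)=\sum_{\mu:\,a_\mu=k}m^\mu. \tag{3}
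$$

A map $r:\mathbb Z_q^p\to\mathbb Z_q$ describes the configuration in which class $a$ carries the letter $r(a)$. Denote its vector of overlaps by $m_r$. We call $r$ a *strict attractor* if $r(a)$ is the unique maximizer of $k\mapsto h_k(a,m_r)$ for every $a$. Each pattern, $r(a)=a_\mu$, is a strict attractor.

## III. Quantum model

The letters now label a basis $|k\rangle$ of $\mathbb C^q$, with projectors $P_k$, and the fields (1) become diagonal operators. With $\mathcal D[L]\rho=L\rho L^\dagger-\frac12\{L^\dagger L,\rho\}$, the dynamics is

$$
\dot\rho=\mathcal L\rho=-i\sum_i[H_i,\rho]+\sum_{i,k}\sum_{l=k\pm1}\mathcal D[L^i_{kl}]\rho,
\qquad L^i_{kl}=\sqrt{w_{kl}(x^i)}\;|l\rangle\langle k|_i . \tag{4}
$$

Here $H_i$ is a copy, on neuron $i$, of the transverse field

$$
H=\lambda\sum_k\big(|k+1\rangle\langle k|+|k\rangle\langle k+1|\big).
$$

For numerical rates $w$, let $\mathcal L_w=-i[H,\cdot]+\sum w_{kl}\mathcal D[|l\rangle\langle k|]$ be the generator of one neuron. At fixed $p$ and $T$, the limit $N\to\infty$ is described by one density matrix per class (Appendix A):

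$$
\dot\rho_a=\mathcal L_{w(x(a))}\rho_a,\qquad
m^\mu=q^{-p}\sum_a\frac{q\langle a_\mu|\rho_a|a_\mu\rangle-1}{q-1}. \tag{5}
$$

Reference [8] makes further approximations to obtain $5p$ equations. In particular, it replaces the damping rate of every coherence by an average value. We do not take this step, because the states of interest here have a coherence that is almost undamped.

A stationary solution of (5) is *stable* if all eigenvalues of its Jacobian, on traceless Hermitian perturbations, have negative real part. It is *unstable* if some eigenvalue has positive real part. We write $n_k=\langle k|\rho|k\rangle$ for single-neuron populations. Positive constants $c,C$ may change from line to line.

## IV. Dark states of the $q=3$ network

### A. A single neuron

Order the three letters so that $x_r\le x_{r'}\le x_{r''}$, and put $v=e^{x_r-x_{r'}}$. The largest rate is $w_{rr''}\ge1/6$. Of the four rates that do not leave $r$, the largest is $w_{r'r''}=v\,w_{rr''}$. Hence

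$$
O_r\ge\tfrac16,\qquad \tfrac v6\le O_{r'}\le1-O_r\le4v. \tag{6}
$$

Thus a cold neuron drains essentially only its least favored letter, unless the two lowest fields nearly tie. The vector

$$
|d_r\rangle=\frac{|r+1\rangle-|r-1\rangle}{\sqrt2},\qquad D_r=|d_r\rangle\langle d_r|,
$$

has no weight on that letter and satisfies $H|d_r\rangle=-\lambda|d_r\rangle$. The following lemma shows that it attracts the neuron, however the drained population is redistributed.

**Lemma 1.** *Let $q=3$, $\lambda\ne0$ and $Q=1-D_r$. There are $\kappa>0$ and a matrix $K$ with $Q\le K\le Q/\kappa$ such that the following hold for all nonnegative rates of total sum one. The constants depend only on $\lambda$.*

*(i) $\|\mathcal L_w^\dagger K+Q\|\le C(1-O_r)$.*

*(ii) If $O_r=1$, all eigenvalues of $\mathcal L_w$ on traceless matrices have negative real part. For any $w$, each stationary state satisfies $\|\rho-D_r\|\le C(1-O_r)$.*

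*(iii) If a stationary state has $n_r=0$, then $O_r=1$.*

The proof, with an explicit $K$, is in Appendix B.

### B. Negatives

The *negative* of a classical configuration $\sigma$ is the pure state $\bigotimes_i|d_{\sigma_i}\rangle$. Since $\langle k|D_r|k\rangle=(1-\delta_{kr})/2$, its mean overlaps are $-1/2$ times those of $\sigma$.

Passing to the negative therefore reverses the order of the fields on every neuron. The most favored letter becomes the drained one, which is what the dark state requires. For a map $r$ on classes, the negative is the family $\rho_a=D_{r(a)}$, with overlaps $-m_r/2$.

## V. Results

### A. Loss of ordinary retrieval

We begin with a bound on all stationary solutions that can be stable.

**Theorem 1.** *Fix $q\ge3$, $p$, $\lambda\ne0$ and $\epsilon>0$. For all sufficiently small $T>0$, every stationary solution of (5) that is not unstable satisfies, for all $\mu$,*

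$$
m^\mu\le\frac1{q-1}+q\Big(1-\frac1q\Big)^p+\epsilon .
$$

*For $q=3$, the state of every non-unanimous class is within $\epsilon$ of one of $D_0,D_1,D_2$, and*

$$
m^\mu\le\frac{1+3^{2-p}}4+\epsilon. \tag{7}
$$

Storing a second pattern thus lowers the limiting bound from $1$ to $1/2$, however weak the field. With many patterns the bound approaches $1/4$.

The reason is that the field keeps some population in the two wrong letters. A small overlap with another pattern favors one of them. That letter is drained more slowly and accumulates population, which increases the same overlap. For the retrieval solution, this feedback can be computed explicitly.

**Proposition 1.** *Let $q=3$, $p\ge2$ and $|\lambda|\le1$. There are absolute constants $c,C$ such that, for $T\le c$, Eq. (5) has a stationary solution with*

$$
m^1=b+O(e^{-c/T}),\qquad b=\frac{1+32\lambda^2}{1+80\lambda^2},
$$

*and all other overlaps zero. It is unstable whenever*

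$$
T+Ce^{-c/T}<T_*(\lambda)=\frac{48\lambda^2(1+32\lambda^2)}{(1+64\lambda^2)(1+80\lambda^2)}. \tag{8}
$$

At weak field, cooling below approximately $48\lambda^2$ therefore destabilizes retrieval. The growing mode involves a second pattern, so it is absent from a phase diagram computed at $p=1$.

### B. Stability of the negatives

The negative solutions behave in the opposite way, and can be classified.

**Theorem 2.** *Fix $q=3$, $p$ and $\lambda\ne0$. For all sufficiently small $T>0$ the following hold, with constants depending on $p$ and $\lambda$.*

*(a) For each strict attractor $r$, Eq. (5) has exactly one stationary solution in a $T$-independent neighborhood of the negative of $r$. It is stable, and $\|\rho_a-D_{r(a)}\|\le Ce^{-c/T}$ for all $a$.*

*(b) These are precisely the stationary solutions that are not unstable and have $\sum_\mu m^\mu\le-\sqrt T$.*

In particular, each pattern gives a stable solution with overlap close to $-1/2$. The limiting pure state does not depend on the strength of the field.

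The sign condition in (b) is needed. For $p=2$ and $0<|\lambda|\le1$, there is also a stable solution with $m^1=m^2\to1/6+b/3$ as $T\to0$ (Appendix C). Wherever the two patterns disagree, its neurons are in a dark superposition of the two stored letters. As $\lambda\to0$, this solution saturates (7).

### C. Finite networks at extensive load

We now return to the full equation (4). Let $|D^\mu\rangle=\bigotimes_i|d_{\xi_i^\mu}\rangle$, and count defects with

$$
\mathcal N^\mu=\sum_i\big(1-D_{\xi_i^\mu}\big)_i .
$$

**Theorem 3.** *Let $q=3$ and $\lambda\neq0$. There are $c,C,\delta>0$, depending only on $\lambda$, with the following property. Suppose that*

$$
N^{-1/3}\le T\le c,\qquad p\le c\,T^2N .
$$

*With probability at least $1-C/N$ over the patterns, for every $\mu$, every initial state supported on $\mathcal N^\mu\le\delta N$, and every $0\le t\le\exp(cN^{1/4})$,*

$$
\langle\mathcal N^\mu\rangle_t\le Ce^{-ct}\langle\mathcal N^\mu\rangle_0+CNe^{-1/(4T)}+CN^{-2}. \tag{9}
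$$

The initial state may be entangled and may depend on all the patterns. It can be the result of any operation on $\delta N$ neurons of $|D^\mu\rangle$, or the negative of a classical cue with at most $\delta N$ wrong letters.

At fixed small $T$, the theorem gives an extensive number of memories. It also gives retrieval of the entire many-body state, because $1-|D^\mu\rangle\langle D^\mu|\le\mathcal N^\mu$. Indeed, take $N$ large, $T=1/(8\ln N)$ and $p\le cN/(8\ln N)^2$. Then

$$
\langle D^\mu|\rho_t|D^\mu\rangle\ge1-C/N\qquad\text{for}\quad C\ln N\le t\le e^{cN^{1/4}}.
$$

The factor $T^2$ enters the proof through measurement back-action. The rate of a jump depends on the letters of all other neurons, so each repair slightly dephases their superpositions. We bound the resulting creation of defects by $Cp/(T^2N)$ times the jump rate, and require repair to outpace it.

## VI. Conclusions and Outlook

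We have shown that the negative solutions of the three-level quantum Potts-Hopfield network are memories at low temperature. A classical learning rule and a uniform field suffice to retrieve an extensive number of coherent product states. At fixed $p\ge2$, the same field destabilizes accurate stationary retrieval of the classical patterns. The mechanism needs more than two levels, since no eigenvector of a two-level transverse field vanishes on a basis state.

These conclusions use the rates (2). Other rates with the same Gibbs state need not single out the least favored letter, and may give a different phase diagram once the field is present.

Several questions remain open. Theorems 1 and 2 concern stationary solutions, and do not decide which of the limit cycles of Ref. [8] persist in Eq. (5). We have not shown that the load $T^2N$ or the exponent $1/4$ is optimal. It would be interesting to know whether back-action causes a transition, at a load of this order, from a dark network to one with self-sustained jumps.

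## Appendix A: Mean-field equations

We adapt the variance argument of Ref. [9]. Fix $p$ and $T$. For a single-neuron operator $X$, let $\bar X_a$ be its average over the neurons in class $a$.

Write a jump operator as $L=\Gamma\,|l\rangle\langle k|_i$, where $\Gamma=\sqrt{w_{kl}(x^i)}$ does not act on neuron $i$. For $j\ne i$,

$$
\mathcal D[L]^\dagger X_j=-\tfrac12P^i_k\,[\Gamma,[\Gamma,X_j]]. \tag{A1}
$$

Changing one letter changes $\Gamma$ by $O(1/N)$. Thus (A1) is $O(N^{-2})$, and $[\bar X_a,L]=O(1/N)$. In norm, it follows that

$$
\mathcal L^\dagger\bar X_a=\overline{(i[H,X])}_a+\sum_{k,l}w_{kl}(\hat x(a))\,\overline{(\mathcal D[|l\rangle\langle k|]^\dagger X)}_a+O(1/N),
$$

$$
\mathcal L^\dagger(\bar X_a^2)=\{\bar X_a,\mathcal L^\dagger\bar X_a\}+O(1/N),
$$

where $\hat x(a)$ is (3) evaluated on the overlap operators.

Let $\rho_a(t)$ solve (5). Put $\mathcal E=\sum_{a,X}\langle(\bar X_a-\operatorname{tr}X\rho_a)^2\rangle$, with $X$ running over a Hermitian basis. The rates are Lipschitz functions of commuting operators, and the class weights converge almost surely. Hence $\langle(w_{kl}(\hat x(a))-w_{kl}(x(a)))^2\rangle\le C\mathcal E+o(1)$.

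Rates and class averages commute up to $O(1/N)$, so Cauchy–Schwarz gives $\dot{\mathcal E}\le C\mathcal E+o(1)$. Therefore $\mathcal E(0)\to0$ implies $\mathcal E(t)\to0$ at every fixed time.

## Appendix B: Stationary solutions at low temperature

### 1. Proof of Lemma 1

Take $r=0$ and $|s\rangle=(|1\rangle+|2\rangle)/\sqrt2$. Let $K$ vanish on $|d_0\rangle$. In the basis $|0\rangle,|s\rangle$ of the complement,

$$
H=\begin{pmatrix}0&\sqrt2\lambda\\ \sqrt2\lambda&\lambda\end{pmatrix},
\quad\text{and we set}\quad
K=\begin{pmatrix}4+|\zeta|^2&\zeta\\ \bar\zeta&4+2|\zeta|^2\end{pmatrix},\quad
\zeta=\frac1{\sqrt2}\Big(1+\frac i{2\lambda}\Big).
$$

Then $Q\le K\le Q/\kappa$ with $\kappa=1/\|K\|$. We have $\langle1|K|1\rangle=\langle2|K|2\rangle=K_{ss}/2$. So whenever $O_0=1$,

$$
\mathcal L_w^\dagger K=i[H,K]-\tfrac12\{P_0,K\}+\tfrac12K_{ss}P_0=-Q,
$$

where the last equality follows by multiplying the matrices. Any $w$ is within $2(1-O_0)$ of a rate vector $\bar w$ that drains only the letter $0$. This proves (i).

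Under $\mathcal L_{\bar w}$, the expectation of $K$ decays at rate at least $\kappa$, so all states converge to $D_0$. This gives the spectral statement in (ii). By compactness, $\mathcal L_{\bar w}^{-1}$ is uniformly bounded on traceless matrices. If $\mathcal L_w\rho=0$, then $\mathcal L_{\bar w}(\rho-D_0)=(\mathcal L_{\bar w}-\mathcal L_w)\rho$, and the rest of (ii) follows.

For (iii), $n_0=0$ implies $\rho|0\rangle=0$. The off-diagonal entries in row $0$ of $\mathcal L_w\rho=0$ then give $\rho H|0\rangle=0$, so $\rho=D_0$. This state commutes with $H$, and its coherence $\rho_{12}$ is damped at rate $(1-O_0)/2$. Hence $O_0=1$. ∎

### 2. Trace of the Jacobian

Here $q\ge3$ is arbitrary. Since $\partial\ln Z/\partial x_k=I_k-O_k$, differentiation at fixed $\rho$ gives

$$
g_k:=\frac{\partial\dot n_k}{\partial x_k}
=(1-I_k+O_k)\sum_lw_{lk}n_l+(1+I_k-O_k)O_kn_k\ \ge\ (1-O_k)O_kn_k .
$$

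The Jacobian $\mathcal J$ of (5) is the sum of two parts. The first is block diagonal, with blocks $\mathcal L_{w(x(a))}$. Each block has trace $-\sum_{k,l}(O_k+O_l)/2=-q$.

The second part describes the change of the rates, and factors through the $p$ overlaps. By cyclicity, its trace is $\sum_\mu\partial\dot m^\mu/\partial m^\mu$, with only the rates differentiated. Therefore

$$
\operatorname{tr}\mathcal J=-q^{p+1}+\tfrac12\beta q^{2-p}\sum_a\sum_\mu g_{a_\mu}(a).
$$

If the solution is not unstable, then $\operatorname{tr}\mathcal J\le0$. All terms of the double sum are nonnegative, so in each class $a$,

$$
(1-O_k)\,O_k\,n_k\le2q^{2p-1}T\quad\text{for every letter $k$ occurring in $a$}. \tag{B1}
$$

### 3. Proof of Theorem 1

Consider a class in which all letters occur. Take any sequence of solutions that are not unstable, with $T\to0$, and any limit point $(w,\rho)$ of the rates and state of this class. Then $\mathcal L_w\rho=0$, and (B1) gives $(1-O_k)O_kn_k=0$ for all $k$.

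We claim that $O_kn_k=0$ for all $k$. Only the case $O_k=1$ needs an argument. Let $\Pi_{\rm odd}$ project onto the vectors that are odd under the reflection $l\mapsto2k-l$. It commutes with $H$, annihilates $|k\rangle$, and has expectation $1/2$ in $|k\pm1\rangle$. Hence $0=\operatorname{tr}(\Pi_{\rm odd}\mathcal L_w\rho)=n_k/2$, as claimed.

The dissipator therefore vanishes on $\rho$, and $[H,\rho]=0$. Choose $k$ with $O_k>0$. Then $\rho$ annihilates all vectors $H^j|k\rangle$, which span the even subspace of the reflection about $k$.

On the odd subspace, $H$ has simple eigenvalues $2\lambda\cos(2\pi j/q)$ for $0<j<q/2$. The eigenvectors have components $\sqrt{2/q}\,\sin(2\pi j(l-k)/q)$. The state $\rho$ is a mixture of them, so $n_l\le2/q$ for every $l$.

Such classes contribute at most $1/(q-1)+o(1)$ to an overlap. The other classes have total weight at most $q(1-1/q)^p$. This proves the first bound.

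Now let $q=3$. In each class, order the letters as in Sec. IV A. By Lemma 1(iii) and compactness, $n_k$ is bounded away from zero whenever $O_k$ is bounded away from one. Since $O_{r'}\le5/6$, we have $n_{r'}\ge c$. Equations (6) and (B1) then give

$$
v\le CT\quad\text{if $r'$ occurs in $a$}. \tag{B2}
$$

If $r$ occurs in $a$, they give $(1-O_r)n_r\le CT$. The same compactness statement then forces $O_r\to1$, uniformly as $T\to0$.

A non-unanimous class contains $r$ or $r'$. In both cases Lemma 1(ii) gives $\|\rho_a-D_r\|\to0$. A dark state has overlap at most $1/4$ with any letter, and the unanimous classes have weight $3^{1-p}$. This proves (7). ∎

### 4. Proof of Theorem 2

(a) Let $m$ range over a small fixed closed ball around $-m_r/2$. By strictness, $r(a)$ has the lowest field in every class, and $v\le e^{-c/T}$. By Lemma 1(ii) and perturbation, $\mathcal L_w$ has a uniformly bounded inverse on traceless matrices. Its unique stationary state $\rho_a(m)$ is within $Ce^{-c/T}$ of $D_{r(a)}$.

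For a derivative $\partial$ with respect to an overlap,

$$
(\partial\mathcal L_w)\rho_a=\sum_{k,l}(\partial w_{kl})\,\mathcal D[|l\rangle\langle k|]\rho_a=O(\beta e^{-c/T}). \tag{B3}
$$

Indeed, $|\partial w_{kl}|\le C\beta w_{kl}$. The rates with $k\ne r(a)$ are exponentially small, and the dissipators with $k=r(a)$ annihilate $D_{r(a)}$.

Since $\partial\rho_a=-\mathcal L_w^{-1}(\partial\mathcal L_w)\rho_a$, the map from $m$ to the overlaps of $(\rho_a(m))_a$ is a contraction of the ball into itself. This gives existence and uniqueness.

By (B3), the Jacobian is within $o(1)$ of the compact family of block-diagonal generators with $O_{r(a)}=1$. Their spectra lie in the open left half-plane, so the solution is stable.

(b) In a unanimous class the two absent letters have equal fields. Strictness therefore forces $\sum_\mu m_r^\mu>0$, and the solutions in (a) satisfy the sign condition for small $T$.

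Conversely, take a solution that is not unstable and has $\sum_\mu m^\mu\le-\sqrt T$. If the middle letter $r'$ occurs in a class, (B2) applies. Otherwise $x_{r'}=0\le x_{r''}$ in the convention (3), and

$$
x_r\le x_r+x_{r'}+x_{r''}=3\beta\sum_\mu m^\mu\le-3/\sqrt T .
$$

Thus $v\le CT$ in every class. Let $r(a)$ be the letter with the lowest field. Lemma 1(ii) gives $\rho_a=D_{r(a)}+O(T)$, and hence $m=-m_r/2+O(T)$. For $k\ne r(a)$ we obtain

$$
\tfrac32\beta\,\big[h_{r(a)}(a,m_r)-h_k(a,m_r)\big]=x_k(a)-x_{r(a)}(a)+O(1)\ge\ln(1/T)-C>0 .
$$

So $r$ is a strict attractor, and the uniqueness in (a) identifies the solution. ∎

## Appendix C: The retrieval solution

We prove Proposition 1. Relabel letters so that $a_1=0$. When $x_0$ exceeds the other two fields by at least $c/T$, the rates and their $x$-derivatives agree, up to $O(e^{-c/T})$, with those of

$$
w_{10}=\frac1{1+e^{x_1-x_2}},\qquad w_{20}=1-w_{10},\qquad\text{all other rates zero}. \tag{C1}
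$$

We use three facts about finite-dimensional Lindblad equations [21, Props. 3 and 4, Thm. 1]. Non-uniqueness of the stationary state implies two orthogonal invariant subspaces. The support of a stationary state is invariant under each jump operator. A unique stationary state attracts all states.

Take (C1) with $x_1=x_2$. In dimension three, non-uniqueness would give a pure stationary state. It would be an eigenvector of both nilpotent jump operators, and hence equal to $|0\rangle$. This is not stationary for $\lambda\ne0$, while for $\lambda=0$ it attracts every state.

The spectrum on traceless matrices therefore lies in the open left half-plane, uniformly for $|\lambda|\le1$. It suffices to do the following calculation for $\lambda\ne0$.

With $S_l=\sum_j\rho_{jl}$, the Hamiltonian contributes $-i\lambda(S_l-\bar S_k)$ to $\dot\rho_{kl}$. Substitution shows that the stationary state has

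$$
\rho_{11}=\rho_{22}=\rho_{12}=n=\frac{16\lambda^2}{1+80\lambda^2},\qquad
\rho_{01}=\rho_{02}=n\Big(-1+\frac i{4\lambda}\Big).
$$

Its overlap is $1-3n=b\ge2/5$. Set the other overlaps to zero, which is self-consistent when $\rho_a$ depends only on $a_1$. The self-consistency map for $m^1$ is then a contraction near $b$, giving the stated solution.

Now put $x_1-x_2=2\eta$ in (C1). To first order, reflection symmetry gives

$$
\delta\rho_{11}=-\delta\rho_{22}=\eta y,\qquad
\delta\rho_{01}=-\delta\rho_{02}=\eta z,\qquad
\delta\rho_{12}=i\eta f,
$$

with $y,f$ real. In terms of $S=z+y-if$, stationarity reads

$$
y=n+4\lambda\operatorname{Im}S,\qquad z=\rho_{01}-4i\lambda S,\qquad f=4\lambda\operatorname{Re}S .
$$

Combining these equations gives $(1+8i\lambda)S=in/(4\lambda)$. Hence

$$
\sum_k\frac{\partial n_k}{\partial x_k}=y=n\,\frac{2+64\lambda^2}{1+64\lambda^2}=\tfrac23T_* ,
$$

where the derivatives are those of the stationary populations.

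Finally, perturb the overlap with the second pattern by $e^{st}\delta m$, with $s\ge0$. The linear response of class $a$ has amplitude

$$
\delta\rho_a=3\beta\,\delta m\,(s-\mathcal L_w)^{-1}\frac{\partial\mathcal L_w}{\partial x_{a_2}}\rho_a .
$$

Its average over $a_2$ vanishes, because a common shift of the fields has no effect. Thus it changes only the second overlap, by an amount $G(s)\delta m$.

The real function $G$ is continuous and tends to zero at infinity. Moreover,

$$
G(0)=\tfrac32\beta\sum_k\frac{\partial n_k}{\partial x_k}=\beta\,\big[T_*+O(e^{-c/T})\big].
$$

Under (8) we have $G(0)>1$. So $G(s)=1$ for some $s>0$, and this $s$ is an eigenvalue of the Jacobian. ∎

For the example in Sec. V B, take $p=2$ and both overlaps near $1/6+b/3$. Each non-unanimous class drains its absent letter and obeys (B3). Each unanimous class is exponentially close to the stationary state just computed, and the derivatives of its rates with respect to $m$ are exponentially small. The resulting overlaps are $\frac23\cdot\frac14+\frac13b+o(1)$. The contraction and stability arguments of Theorem 2(a) therefore apply.

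## Appendix D: Retrieval in a finite network

We prove Theorem 3. Consider pattern 1, and shift the letters at each site so that $\xi_i^1=0$. The other patterns remain independent and uniform. Put

$$
\mathcal N=\sum_jQ_j,\qquad \mathcal K=\sum_jK_j,\qquad \nu=\beta^2p/N,\qquad R=\sum_i\big(1-O_0(x^i)\big).
$$

The operators $\mathcal N$ and $\mathcal K$ commute, and $\mathcal N\le\mathcal K\le\mathcal N/\kappa$. By decreasing the constant in the theorem, we can make $\nu$, $T$ and $1/N$ as small as needed. In particular, we assume $\nu\le1$, $\beta\ge1$ and $p\le N/16$.

### 1. Couplings and back-action

Let $U$ be the $3N\times p$ matrix $U_{ik,\mu}=u_{\xi_i^\mu k}$. An $N\times p$ matrix with independent, centered, bounded entries has norm at most $C(\sqrt N+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$ [22, Thm. 4.4.5]. Applying this for each $k$, we may assume $\|U\|\le C\sqrt N$.

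Write $x^i_k=\sum_{j,l}A_{ik,jl}P_l^j$, where $A$ is $\beta UU^{\mathsf T}/(2N)$ with the blocks $i=j$ removed. Set $\alpha_{ij}=\max_{k,l}|A_{ik,jl}|$. Each row of $U$ has squared length at most $4p$, so

$$
\|A\|\le C\beta,\qquad \sum_j\alpha_{ij}^2\le C\nu,\qquad \sum_j\alpha_{ij}\le C\sqrt N. \tag{D1}
$$

Consider $\mathcal L^\dagger K_j$. Apply Lemma 1(i) for each configuration of the other neurons. The Hamiltonian and the jumps of neuron $j$ then contribute at most $-Q_j+C(1-O_0(x^j))$.

A jump at $i\ne j$ contributes (A1). This operator connects only configurations $\sigma,\sigma'$ that differ at $j$ and have $\sigma_i=k$. Its entries are

$$
-\tfrac12\big(\Gamma(\sigma)-\Gamma(\sigma')\big)^2K_{\sigma_j\sigma'_j}.
$$

Since $\ln w_{kl}$ is Lipschitz and $\alpha_{ij}\le C$, we have $|\Gamma(\sigma)-\Gamma(\sigma')|\le C\alpha_{ij}\Gamma(\sigma)$. A Hermitian matrix is bounded above by the diagonal matrix of its absolute row sums. The contribution is therefore at most $C\alpha_{ij}^2P_k^iw_{kl}(x^i)$.

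Finally, $\sum_{k,l}P_k^iw_{kl}(x^i)\le P_0^i+1-O_0(x^i)$ and $P_0^i\le Q_i$. Summing all contributions gives

$$
\mathcal L^\dagger\mathcal K\le-(1-C_0\nu)\,\mathcal N+C_0R, \tag{D2}
$$

with $C_0$ depending only on $\lambda$. Fix an integer $M\ge\max(2,8C_0)$, and take $C_0\nu\le1/4$.

### 2. Crosstalk

We next bound $R$. Call neuron $i$ *bad* in a configuration $\sigma$ if

$$
\Big|\sum_{\mu\ge2}u_{\xi_i^\mu k}\,m^\mu(\sigma)\Big|>\frac18\quad\text{for some }k.
$$

Let $B(\sigma)$ count the bad neurons, and regard $B$ as a diagonal operator.

If $m^1\le-1/4$ and $i$ is not bad, then for $k=1,2$,

$$
x_k^i-x_0^i\ge\beta\big(\tfrac34-\tfrac14-4p/N\big)\ge\beta/4 .
$$

The term $4p/N$ accounts for the omitted self-coupling. The event $m^1>-1/4$ means that $\sum_jP_0^j>N/6$. This sum commutes with $\mathcal N$ and is bounded by it. Using (6), we obtain

$$
R\le4Ne^{-\beta/4}+B+N\,\mathbf 1_{\mathcal N>N/6}. \tag{D3}
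$$

For fixed $\sigma$, we estimate $B$ by a union bound in the spirit of Ref. [3]. If $B(\sigma)\ge n$, there are a set $S$ of $n$ sites, letters $k_i$ and signs $\epsilon_i$ such that

$$
\sum_{\mu\ge2}X_\mu Y_\mu\ge\frac{Nn}4,\qquad
X_\mu=\sum_{i\in S}\epsilon_iu_{\xi_i^\mu k_i},\quad Y_\mu=\sum_ju_{\xi_j^\mu\sigma_j}.
$$

The products are independent for different $\mu$, and $|\mathbb EX_\mu Y_\mu|\le2n$. As products of two sub-Gaussian variables, they have sub-exponential norm at most $C\sqrt{nN}$ [22, Lemma 2.7.7].

For at most $p$ independent centered variables of sub-exponential norm at most $\tau$, Bernstein's inequality bounds the probability that their sum exceeds $t$ by $2\exp[-c\min(t^2/(p\tau^2),t/\tau)]$ [22, Thm. 2.8.1]. Taking $t=Nn/8$ and summing over sites, letters and signs gives

$$
\mathbb P\big(B(\sigma)\ge n\big)\le2\Big(\frac{6eN}n\Big)^n
\exp\Big[-cn\min\Big(\frac Np,\sqrt{\frac Nn}\Big)\Big]. \tag{D4}
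$$

We must turn this into an operator inequality, although $B$ and $\mathcal N$ do not commute. Define

$$
\eta_n=\operatorname{tr}\big(\mathbf 1_{B\ge n}\,\mathbf 1_{\mathcal N\le Mn}\big).
$$

The second projector does not depend on the other patterns. For $Mn\le N$, its rank is at most $(2eN/n)^{Mn}$. Evaluating the trace in the classical basis shows that $\mathbb E\eta_n$ is at most this rank times the right side of (D4).

Consider integers $n\ge1$ with $Ne^{-\beta}\le n\le\delta_1N$, where $\delta_1\le1/(6M)$. In this range $N/p\ge\beta^2\ge\beta\ln(N/n)$. By taking $\delta_1$ and $T$ small, we make the minimum in (D4) exceed any prescribed multiple of $\ln(N/n)$. We can therefore fix $\delta_1$ so that

$$
\mathbb E\eta_n\le(N/n)^{-6n}\le N^{-6}.
$$

By Markov's inequality, with probability at least $1-1/N$ we have $\eta_n\le N^{-3}$ for all these $n$ and for every choice of reference pattern. Assume this from now on.

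Any two projectors satisfy $E\le2E'EE'+2(1-E')$. Consequently, in the stated range,

$$
\mathbf 1_{B\ge n}\le2N^{-3}+2\,\mathbf 1_{\mathcal N>Mn}.
$$

Now use $B=\sum_{n=1}^N\mathbf 1_{B\ge n}$. Bound the terms below the range by one, and those above it by the term $n=\lfloor\delta_1N\rfloor$. Since $\sum_n\mathbf 1_{\mathcal N>Mn}\le\mathcal N/M$, this yields

$$
B\le Ne^{-\beta}+2N^{-2}+\frac2M\mathcal N+2N\,\mathbf 1_{\mathcal N>\delta_1N}.
$$

Together with (D2) and (D3), we arrive at

$$
\mathcal L^\dagger\mathcal K\le-\frac\kappa2\mathcal K+CN\Pi+CF,\qquad
\Pi=\mathbf 1_{\mathcal K>\delta_1N},\quad F=Ne^{-\beta/4}+N^{-2}. \tag{D5}
$$

It remains to show that $\langle\Pi\rangle_t$ stays small.

### 3. An exponential moment

For complex $z$, write $X_z=e^{z\mathcal K/2}Xe^{-z\mathcal K/2}$ and define

$$
\begin{aligned}
\Phi(z)&=e^{-z\mathcal K/2}\,\mathcal L^\dagger(e^{z\mathcal K})\,e^{-z\mathcal K/2}\\
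&=i\sum_j\big[(H_j)_{-z}-(H_j)_z\big]
+\sum_L\Big[(L^\dagger)_{-z}L_z-\tfrac12(L^\dagger L)_z-\tfrac12(L^\dagger L)_{-z}\Big].
\end{aligned}
$$

Its Taylor expansion begins

$$
\Phi(z)=z\,\mathcal L^\dagger\mathcal K+\frac{z^2}2\sum_L[\mathcal K,L]^\dagger[\mathcal K,L]+\cdots. \tag{D6}
$$

*Second-order term.* Taylor-expand $\Gamma(\sigma')-\Gamma(\sigma)$ in the entries of $[K_j,\Gamma]$, and sum over $j$. By (D1),

$$
[\mathcal K,\Gamma]=\sum_k(\partial_k\Gamma)\,[\mathcal K,x^i_k]+O(\nu)
$$

in norm, with bounded $\partial_k\Gamma$. For any unit vector $\psi$,

$$
\sum_{i,k}\big\|[\mathcal K,x_k^i]\psi\big\|^2\le\|A\|^2\sum_{j,l}\big\|[K_j,P_l^j]\psi\big\|^2\le C\beta^2N .
$$

The commutator of $\mathcal K$ with the single-site factor of each $L$ is bounded. Hence the sum in (D6) has norm at most $C\beta^2N$.

*Remainder.* We claim that $\|\Gamma_z\|\le C$ for $|z|\le c_1/\sqrt N$. Write the conjugation as $\prod_j(\mathrm{id}+\Delta_j)$, where $\Delta_j$ acts on operators at site $j$. It annihilates the identity, and $\|\Delta_jP_l^j\|\le C|z|$. Then $\Gamma_z=\sum_S\Delta_S\Gamma$, with $\Delta_S=\prod_{j\in S}\Delta_j$.

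At the sites of $S$, expand the diagonal operator $\Gamma$ in the basis $1,P_1,P_2$. Only the $2^{|S|}$ terms with no identity factor survive $\Delta_S$. Their coefficients are diagonal operators on the other sites. They are mixed finite differences of $\sqrt{w_{kl}}$, with increments of size at most $2\alpha_{ij}$ for $j\in S$.

The function $\sqrt{w_{kl}}$ is analytic and bounded for $|\operatorname{Im}x_k|\le1/4$, since there $\operatorname{Re}Z(x)\ge\cos(1/2)\,Z(\operatorname{Re}x)$. Cauchy's estimates therefore give

$$
\|\Delta_S\Gamma\|\le C\,|S|!\,(C|z|)^{|S|}\prod_{j\in S}\alpha_{ij}.
$$

The sum over $|S|=n$ is at most $C(C|z|\sum_j\alpha_{ij})^n$. Equation (D1) now proves the claim.

It follows that $\|\Phi(z)\|\le CN$ on this disk. For $0<\theta\le c_1/(2\sqrt N)$, the remainder in (D6) at $z=\theta$ thus has norm at most $C\theta^3N^{5/2}$.

Choose $\theta=c_2N^{-3/4}$. Since $\beta\le N^{1/3}$, Eq. (D5) gives

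$$
\Phi(\theta)\le\theta\Big[-\frac\kappa2\mathcal K+CN\Pi+CF+CN\big(c_2N^{-1/12}+c_2^2\big)\Big].
$$

Taking first $c_2$, and then $T$ and $1/N$, sufficiently small, we obtain

$$
\Phi(\theta)-N\Pi\le\frac{\kappa\theta}2\Big(\frac{\delta_1N}2-\mathcal K\Big). \tag{D7}
$$

### 4. Lifetime and convergence

Let $\tilde\rho_t$ evolve from the given initial state under

$$
\tilde{\mathcal L}\rho=\mathcal L\rho-\tfrac N2\{\Pi,\rho\}.
$$

This evolution is completely positive and does not increase the trace. The operator $W=e^{\theta\mathcal K}$ commutes with $\Pi$, so (D7) implies

$$
\tilde{\mathcal L}^\dagger W=W^{1/2}\big(\Phi(\theta)-N\Pi\big)W^{1/2}\le Ne^{\theta\delta_1N/2}.
$$

Set $\delta=\kappa\delta_1/2$. The initial state is then supported on $\mathcal K\le\delta_1N/2$. Integrating and using $\Pi\le e^{-\theta\delta_1N}W$ gives

$$
\operatorname{tr}\Pi\tilde\rho_t\le(1+Nt)\,e^{-\theta\delta_1N/2}.
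$$

Duhamel's formula and the Cauchy–Schwarz inequality give

$$
\|\rho_t-\tilde\rho_t\|_1\le N\int_0^t\big(\operatorname{tr}\Pi\tilde\rho_s\big)^{1/2}ds .
$$

Therefore $\langle\Pi\rangle_t\le2(1+Nt)^{3/2}e^{-\theta\delta_1N/4}$. Since $\theta N=c_2N^{1/4}$, this is at most $N^{-3}$ for $t\le\exp(cN^{1/4})$, provided $c$ is small and $N$ is large.

On this time interval, (D5) becomes

$$
\frac d{dt}\langle\mathcal K\rangle_t\le-\frac\kappa2\langle\mathcal K\rangle_t+CF .
$$

Integration, together with $\mathcal N\le\mathcal K\le\mathcal N/\kappa$, proves (9). ∎
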